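# The approximation threshold of metric robust location transportation problems under the Small-Set Expansion Hypothesis

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the 2-stage robust location transportation problem, stocks are placed first and are shipped once an adversary has raised at most $\Gamma$ demands. We study how well this problem can be approximated when the unit transportation costs satisfy the triangle inequality and lie in $[1,\Delta]$, for a fixed rational $\Delta>1$. Assuming the Small-Set Expansion Hypothesis and $\mathrm P\ne\mathrm{NP}$, we prove that the best ratio achievable in polynomial time is exactly $\Delta$, both for the 2-stage problem and for its recourse problem. This ratio is attained by algorithms that never read the transportation costs. Under the same assumptions, neither problem has a constant-factor approximation for general metric costs, even with unit deviations, no fixed costs and nonbinding capacities. The main tool is an unconditional reduction that turns a gap in the edge expansion of a graph into a gap in the concentration of measure of a finite metric space.

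*Keywords:* Robust optimization; Location transportation problem; Budget of uncertainty; Hardness of approximation; Concentration of measure

## 1. Introduction

In 2-stage robust optimization [7], a first decision is evaluated against the worst realization of the data, taking into account the best possible reaction to that realization. The location transportation problem is a standard application. Warehouses are opened and filled, the demands are chosen in a budgeted uncertainty set [8], and the commodity is then routed at minimum cost.

Atamtürk and Zhang [4] studied this problem as a case of robust network design. Gabrel, Lacroix, Murat and Remli [14] solved it exactly by cutting planes. They found that most of the computation goes into the *recourse problem*, which asks for the worst demands against given stocks. Later work produced faster exact methods [22] and tractable conservative approximations [3]. It is thus natural to ask what a polynomial algorithm can guarantee.

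In location theory, good guarantees usually come from the triangle inequality. With metric costs, deterministic capacitated facility location has constant-factor approximations [5,2], and so has robust facility location when open facilities have unlimited supply [13,12]. The case where stocks must be sized in advance is less well understood. To our knowledge, the best published result is that of El Housni, Goyal and Shmoys [12], who obtain the ratio $O(\log\Gamma/\log\log\Gamma)$ for unit demands and linear storage costs. It leaves open whether a constant ratio is possible. The superconstant lower bound of Feige et al. [13] concerns covering problems without metric structure.

In this paper, we answer this question negatively under the Small-Set Expansion Hypothesis of Raghavendra and Steurer [19] and $\mathrm P\neq\mathrm{NP}$. In fact, we determine the exact threshold. If the costs lie in $[1,\Delta]$, then buying the required stock cheaply, wherever it is located, gives the ratio $\Delta$. We prove that no smaller ratio is achievable for metric costs, whatever the fixed value of $\Delta$. The triangle inequality therefore brings no improvement in the worst case. The lower bound applies even to algorithms that return a solution without evaluating its cost.

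We start from the hardness of balanced graph partitioning, proved by Raghavendra, Steurer and Tulsiani [20]. The closest earlier results are those of Louis, Raghavendra and Vempala [15] on vertex expansion and of Manurangsi [16] on bicliques. They show, under the same hypothesis, that large *nonadjacent* sets are hard to detect. This is not enough here, since a source that is not adjacent to a customer may still be three steps away. We need large sets that are *arbitrarily far apart*, and we obtain them by a product construction. Its analysis is in the spirit of the product isoperimetric inequalities of Talagrand [21] and of Bobkov and Houdré [10].

Section 2 presents the problem, the complexity assumption and the main theorem. Section 3 gives the reduction from graphs to metric spaces. In Section 4, we apply it first to the recourse problem and then to the 2-stage problem.

## 2. Robust location transportation problem with metric costs

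We use the formulation of [14]. There are $m$ sources and $n$ destinations. Source $i$ has a capacity $C_i$, a fixed cost $f_i$ and a unit storage cost $d_i$. Destination $j$ has a nominal demand $\overline\beta_j$ and a maximum deviation $\hat\beta_j$. Shipping one unit from $i$ to $j$ costs $\mu_{ij}$. All data are nonnegative rationals. For an integer budget $\Gamma$, the uncertainty set is

$$\mathcal U(\Gamma)=\Big\{\beta:\ \beta_j=\overline\beta_j+z_j\hat\beta_j,\ \ 0\le z_j\le1,\ \ \sum_{j} z_j\le\Gamma\Big\}.$$

For stocks $y$ and demands $\beta$, the transportation cost is

$$\tau(y,\beta)=\min\Big\{\sum_{i,j}\mu_{ij}t_{ij}:\ \sum_j t_{ij}\le y_i,\ \ \sum_i t_{ij}\ge\beta_j,\ \ t\ge0\Big\}.$$

The recourse problem $R(y,\Gamma)$ is to maximize $\tau(y,\beta)$ over $\beta\in\mathcal U(\Gamma)$. With $B=\sum_j(\overline\beta_j+\hat\beta_j)\le\sum_iC_i$, the 2-stage problem is

$$T_{rob}(\Gamma)\begin{cases}\min & \displaystyle\sum_i d_iy_i+\sum_i f_ir_i+\mathrm{opt}(R(y,\Gamma))\\ \text{s.t.} & \displaystyle\sum_i y_i\ge B\\ & 0\le y_i\le C_ir_i,\quad r_i\in\{0,1\},\qquad i=1,\dots,m.\end{cases}$$

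The costs are *metric* if $\mu$ is the restriction of a metric on the set of all sources and destinations.

An $\alpha$-approximation for $T_{rob}(\Gamma)$ is a deterministic polynomial algorithm returning a feasible $(y,r)$ whose value is at most $\alpha$ times the optimum. It does not have to compute this value. An $\alpha$-approximation for $R(y,\Gamma)$, where $\sum_iy_i\ge B$, returns $\beta\in\mathcal U(\Gamma)$ with $\tau(y,\beta)\ge\mathrm{opt}(R(y,\Gamma))/\alpha$.

**Proposition 1.** *Let $\Delta>1$ be fixed. If all $\mu_{ij}$ lie in $[1,\Delta]$, then both problems have a $\Delta$-approximation that does not read $\mu$.*

**Proof.** Let $\beta^*$ be obtained by choosing the $\Gamma$ largest deviations, and let $b^*=\sum_j\beta_j^*$. No scenario has a larger total demand, so every feasible $y$ satisfies

$$b^*\le\tau(y,\beta^*)\le\mathrm{opt}(R(y,\Gamma))\le\Delta b^*.$$

This settles the recourse problem.

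If the recourse term is deleted from $T_{rob}(\Gamma)$, what remains is a single-sink capacitated facility location problem, which has a fully polynomial approximation scheme [1]. Let $c^*$ be its optimum, and compute a solution of cost at most $\Delta c^*$. Its value in $T_{rob}(\Gamma)$ is at most $\Delta(c^*+b^*)$, whereas the optimum is at least $c^*+b^*$. □

### 2.1. Complexity assumption and main result

NP-hardness always refers to deterministic many-one reductions. Graphs may have loops and parallel edges. For a vertex set $S$, let $\mathrm{vol}(S)$ be the fraction of edge ends lying in $S$, and let $\mathrm{cut}(S)$ be the fraction of edges with exactly one end in $S$. In a weighted graph, edges are counted with their weights. The expansion of $S$ is $\mathrm{cut}(S)/(2\,\mathrm{vol}(S))$.

The *Small-Set Expansion Hypothesis* [19] states that for every $\xi>0$ there is $\delta>0$ for which the following two cases are NP-hard to distinguish: some set of volume $\delta$ has expansion at most $\xi$, or every set of volume $\delta$ has expansion at least $1-\xi$. We only use one of its consequences.

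**Hypothesis (H).** *For every integer $K\ge2$, there is a rational $\varepsilon\in(0,1/K]$ such that it is NP-hard to distinguish between the following cases for a graph $G$:*

- **(Yes)** *some $S$ with $1/4\le\mathrm{vol}(S)\le3/4$ has $\mathrm{cut}(S)\le\varepsilon$;*
- **(No)** *every $S$ with $1/K\le\mathrm{vol}(S)\le1-1/K$ has $\mathrm{cut}(S)\ge K\varepsilon$.*

The next proposition is essentially contained in [20]. We check the parameters.

**Proposition 2.** *The Small-Set Expansion Hypothesis implies (H).*

**Proof.** We use [20, Theorem 3.5] with two parts. Under the Small-Set Expansion Hypothesis, for all small $\zeta>0$ and all $\gamma>0$, it shows that the following cases are NP-hard to distinguish for a weighted graph. In the first, some $S$ has $\mathrm{vol}(S)=1/2$ and $\mathrm{cut}(S)\le2\zeta$. In the second, every $S$ satisfies

$$\mathrm{cut}(S)\ge2\Pr(g_1\ge t,\ g_2<t)-2\gamma,$$

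where $g_1,g_2$ are standard Gaussian variables with correlation $\varrho=1-\zeta/2$, and $t$ is defined by $\Pr(g_1\ge t)=\mathrm{vol}(S)$.

Suppose that $1/(2K)\le\mathrm{vol}(S)\le1/2$. Then $t$ is nonnegative and bounded in terms of $K$. Write $g_2=\varrho g_1+\sqrt{1-\varrho^2}\,g_3$ with $g_3$ independent of $g_1$, and note that $1-\varrho^2\ge\zeta/2$. The conditions $t\le g_1\le t+\sqrt\zeta$ and $g_3\le-2$ imply $g_2<t$. The probability above is therefore at least $c_K\sqrt\zeta$, where $c_K>0$ depends only on $K$.

Choose a rational $\zeta$ so small that $\varepsilon=3\zeta$ satisfies $\varepsilon\le1/K$ and $2K\varepsilon\le c_K\sqrt\zeta$. Take $\gamma=c_K\sqrt\zeta/2$. In the second case, by complementation, all sets of volume between $1/(2K)$ and $1-1/(2K)$ have cut at least $2K\varepsilon$.

Finally, normalize the weights $w_e$ to sum to one, and replace each edge $e\in E$ by $\lceil|E|w_e/\zeta\rceil$ parallel edges. Volumes and cuts change by at most $\zeta\le1/(3K)$, which gives (Yes) and (No). □

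We can now state the main result.

**Theorem 1.** *Assume (H), and let $1\le\alpha<\Delta$ be fixed, with $\Delta$ rational. If $R(y,\Gamma)$ or $T_{rob}(\Gamma)$ has an $\alpha$-approximation for metric costs in $[1,\Delta]$, then $\mathrm P=\mathrm{NP}$. This holds even if $\overline\beta_j=0$ and $\hat\beta_j=1$ for all $j$, and $f_i=0$ and $C_i=B$ for all $i$.*

## 3. From graph cuts to concentration of measure

A *space* is a finite set $X$ of $N$ points with a distance $D$, where distinct points may be at distance zero. Fix positive integers $q,\Lambda$ and a rational $\eta\in(0,1)$. We consider two types of spaces.

- $X$ is *scattered* if it can be partitioned into $q$ blocks of equal size so that all but at most $\eta N$ points are interior. A point is *interior* if it is at distance at least $\Lambda$ from every point of the other blocks.
- $X$ is *concentrated* if any two subsets of at least $\eta N$ points each are at distance at most $1$. The distance between two sets is that of their closest pair.

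In a scattered space, each block needs its own stock. In a concentrated space, almost any large group of customers can be served from a common stock. The following theorem uses no complexity assumption.

**Theorem 2.** *For all $q,\Lambda,\eta$, there is an integer $K\ge2$ with the following property. For every fixed rational $\varepsilon\in(0,1/K]$, a graph $G$ can be transformed in polynomial time into a space $X$, of size divisible by $2q$, which is scattered if $G$ satisfies (Yes) and concentrated if $G$ satisfies (No).*

### 3.1. Construction of the space

We set

$$A=\Lambda+\frac2\eta,\qquad L=\Big\lceil\frac{12qA}{\eta}\Big\rceil,\qquad M=2q\Lambda,\qquad K=\Big\lceil\frac{12ML^2}{\eta^2}\Big\rceil.\tag{1}$$

Given $\varepsilon\le1/K$, let $h=\lfloor1/(\varepsilon L^2)\rfloor$ and $k=(Lh)^2$. Since $\varepsilon L^2\le1$, we have $h\ge1$ and

$$\frac1{2\varepsilon L^2}\le h\le\frac1{\varepsilon L^2}.\tag{2}$$

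Replace every edge of $G=(V,E)$ by a segment of length one. Let $\Omega$ be the resulting continuous network, $\rho$ its shortest path distance (infinite between components), and $\nu$ its length measure normalized to a probability.

We view $x\in\Omega^k$ as a configuration of $k$ particles on the network, and define

$$D(x,x')=\min_{J\subseteq\{1,\dots,k\}}\Big(\frac{|J|}h+M\max_{l\notin J}\rho(x_l,x'_l)\Big),\tag{3}$$

where an empty maximum is zero. Thus a particle can be relocated anywhere at price $1/h$, and all particles can slide simultaneously by at most $s$ at price $Ms$. The function $D$ is finite and symmetric. It satisfies the triangle inequality, as is seen by taking the union of two minimizing sets $J$.

Divide each edge into $2M$ equal intervals, and let $\Omega_0$ be the set of their midpoints. Our space is

$$X=\Omega_0^k,\qquad N=(2M|E|)^k,$$

with the distance $D$. Its size is divisible by $2q$. As $k$ is a constant, $X$ and $D$ can be computed in polynomial time.

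### 3.2. The scattered case

The number of particles on one side of a cut fluctuates on the scale $\sqrt k=Lh$. If the cut is small, a move of length less than $\Lambda$ typically changes this number by only $O(h)$.

**Proposition 3.** *If $G$ satisfies (Yes), then $X$ is scattered.*

**Proof.** Let $S$ be the set given by (Yes). No point $u\in\Omega_0$ is the middle of an edge. Put $\chi(u)=1$ if the nearer end of its edge belongs to $S$, and $\chi(u)=0$ otherwise. For $x\in X$, let $Z(x)=\sum_l\chi(x_l)$, and let $c(x)$ be the number of particles lying on edges cut by $S$.

We first show that

$$D(x,x')<\Lambda\quad\Longrightarrow\quad|Z(x)-Z(x')|\le\Lambda h+c(x).\tag{4}$$

A minimizing set in (3) has $|J|<\Lambda h$, and $\rho(x_l,x_l')<\Lambda/M\le1/2$ for $l\notin J$. If $\chi(x_l)\ne\chi(x'_l)$, every path from $x_l$ to $x'_l$ passes through the middle of a cut edge. For $l\notin J$, the point $x_l$ is then at distance less than $1/2$ from such a middle, so it lies on a cut edge. This proves (4).

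Sort $X$ by nondecreasing $Z$, and divide it into $q$ consecutive blocks of equal size. Let $z_a$ be the largest value of $Z$ in block $a$. Call $x$ *good* if

$$c(x)\le2h/\eta\qquad\text{and}\qquad|Z(x)-z_a|>Ah\quad\text{for all }a.$$

Let $x$ be good and let $x'$ belong to another block. Some $z_a$ lies in the closed interval between $Z(x)$ and $Z(x')$. Hence $|Z(x)-Z(x')|>Ah\ge\Lambda h+c(x)$, and (4) gives $D(x,x')\ge\Lambda$. Good points are therefore interior.

Now take $x$ uniformly in $X$. By (2), $\mathbb E\,c(x)\le\varepsilon k=\varepsilon L^2h^2\le h$. By Markov's inequality, the first condition fails with probability at most $\eta/2$.

The variable $Z(x)$ is binomial with parameters $k$ and $v=\mathrm{vol}(S)\in[1/4,3/4]$. By the standard bound on binomial probabilities, it takes each value with probability at most $\sqrt{\pi/(8kv(1-v))}\le2/\sqrt k$. The second condition thus fails with probability at most

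$$q\,(2Ah+1)\,\frac2{Lh}\le\frac{6qA}L\le\frac\eta2.$$

So at most $\eta N$ points are not good. □

### 3.3. The concentrated case

We begin with one particle. The following estimate is a weak Cheeger inequality of the kind studied by Bobkov [9], and its proof is the usual integration over level sets.

**Proposition 4.** *Suppose that $G$ satisfies (No). Let $g:\Omega\to\mathbb R$ be Lipschitz on each closed edge, with all its values in an interval of length $a$. Let $g'$ be its derivative along the edges. Then, with respect to $\nu$,*

$$\mathrm{Var}(g)\le\frac{a^2}K+\frac a{K\varepsilon}\,\mathbb E|g'|.$$

**Proof.** For $t\in\mathbb R$, let $U_t=\{g>t\}$ and $S_t=U_t\cap V$. Let $b(t)$ be the fraction of closed edges that meet both $U_t$ and its complement. Every other edge contributes equally to $\nu(U_t)$ and $\mathrm{vol}(S_t)$, and is not cut by $S_t$. Hence

$$|\nu(U_t)-\mathrm{vol}(S_t)|\le b(t),\qquad\mathrm{cut}(S_t)\le b(t).$$

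We claim that

$$\min\{\nu(U_t),1-\nu(U_t)\}\le\frac1K+\frac{b(t)}{K\varepsilon}.\tag{5}$$

If $1/K\le\mathrm{vol}(S_t)\le1-1/K$, then (No) gives $b(t)\ge K\varepsilon$, and the right side exceeds one. Otherwise the left side is at most $1/K+b(t)$, and (5) follows from $K\varepsilon\le1$.

An edge $e$ is counted in $b(t)$ exactly when $\min_eg\le t<\max_eg$. Consequently $\int b(t)\,dt\le\mathbb E|g'|$. The left side of (5) vanishes outside an interval of length $a$, and its integral is $\mathbb E|g-\theta|$, where $\theta$ is a median of $g$. We obtain

$$\mathbb E|g-\theta|\le\frac aK+\frac{\mathbb E|g'|}{K\varepsilon}.$$

The result follows from $\mathrm{Var}(g)\le\mathbb E(g-\theta)^2\le a\,\mathbb E|g-\theta|$. □

The two kinds of moves in (3) control the two quantities in this estimate. Relocations bound $a$, and simultaneous slides bound the sum of the derivatives over all particles.

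**Proposition 5.** *If $G$ satisfies (No), then $X$ is concentrated.*

**Proof.** Let $F:\Omega^k\to\mathbb R$ be $1$-Lipschitz for $D$. We first bound its variance under $\nu^k$.

Each product of $k$ edges is parametrized by $[0,1]^k$. Taking $J=\emptyset$ in (3) shows that $F$ is $M$-Lipschitz on this cube for the $\ell_\infty$ norm. By Rademacher's theorem, $F$ is differentiable almost everywhere in the cube. At such a point, the derivative in the direction $(\operatorname{sign}\partial_lF)_l$ is at most $M$, that is,

$$\sum_{l=1}^k|\partial_lF|\le M.\tag{6}$$

Taking $J=\{l\}$ shows that $F$ stays in an interval of length $1/h$ when only $x_l$ varies.

Let $\mathrm{Var}_l(F)$ denote the variance in $x_l$, the other coordinates being fixed. The Efron–Stein inequality [11, Theorem 3.1] states that $\mathrm{Var}(F)\le\sum_l\mathbb E\,\mathrm{Var}_l(F)$ under a product measure. We apply Proposition 4 to each term with $a=1/h$, and then use (6), (2) and (1):

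$$\mathrm{Var}(F)\le\frac k{Kh^2}+\frac1{K\varepsilon h}\,\mathbb E\sum_l|\partial_lF|\le\frac{L^2}K+\frac{2ML^2}K\le\frac{\eta^2}4.\tag{7}$$

Suppose now that $U,U'\subseteq X$ each have at least $\eta N$ points and that $D(U,U')>1$. Every point of $X$ is the center of a product of intervals of length $1/(2M)$. These boxes partition $\Omega^k$ up to a null set, and each has measure $1/N$. Every point of a box is at distance at most $1/4$ from its center for $D$.

The $1$-Lipschitz function $F=D(\cdot,U)$ is therefore at most $1/4$ on a set of measure at least $\eta$, and greater than $3/4$ on another such set. For independent $x$ and $x'$, this gives

$$\mathrm{Var}(F)=\tfrac12\,\mathbb E\big(F(x)-F(x')\big)^2>\eta^2/4,$$

which contradicts (7). □

Propositions 3 and 5 prove Theorem 2. Composing with the reduction given by (H), we obtain the following statement.

**Corollary 1.** *Assume (H), and fix $q,\Lambda,\eta$. A Boolean formula can be transformed in polynomial time into a space, of size divisible by $2q$, which is scattered if the formula is satisfiable and concentrated otherwise.*

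## 4. Inapproximability results

Let $\Lambda=\lceil\Delta\rceil$. With one or several spaces of a common size $N$, we associate the following instance.

- Every point carries one destination, with $\overline\beta_j=0$ and $\hat\beta_j=1$, and one *ordinary* source. Thus $B=n$.
- There is one more source, the *depot*, whose only role is to satisfy the constraint $\sum_iy_i\ge B$.
- All sources have $f_i=0$ and $C_i=B$. Storage is free at the depot, and costs the same amount $d$ per unit at every ordinary source.
- Two distinct sites (sources or destinations) carried by points $x,x'$ of the same space are at distance $\min\{\Delta,\max\{1,D(x,x')\}\}$. Any other two distinct sites are at distance $\Delta$.

The function $s\mapsto\min\{\Delta,\max\{1,s\}\}$ is nondecreasing and subadditive. These distances therefore form a metric, and they define costs $\mu_{ij}\in[1,\Delta]$.

**Proposition 6.** *Let $X$ be one of the spaces of such an instance.*

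*(a) Suppose that $X$ is concentrated and that at least $\Gamma+\eta N$ of its sources hold one unit each. Then any demands $\beta\in[0,1]^X$ of total $\beta(X)\le\Gamma$ can be served from these sources at cost at most $\beta(X)+\eta N\Delta$.*

*(b) Suppose that $X$ is scattered, and let $W$ be a union of its blocks holding a total stock $s$. If $w$ interior points of $W$ have demand one, then the transportation cost is at least $\Delta(w-s)$.*

**Proof.** (a) For $U\subseteq X$, let $s(U)$ be the number of these sources carried by points $x$ with $D(x,U)\le1$. Ship as much as possible on arcs of cost one. By the max-flow min-cut theorem, the unserved demand is $\max_{U\subseteq X}(\beta(U)-s(U))$.

If $|U|<\eta N$, this difference is less than $\eta N$. If $|U|\ge\eta N$, then fewer than $\eta N$ points are at distance more than one from $U$, so $s(U)\ge\Gamma\ge\beta(U)$. Hence at most $\eta N$ units remain unserved. The unused stock suffices to serve them, at unit cost at most $\Delta$.

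(b) At least $w-s$ units must reach these interior points from sources outside $W$, and each such unit costs $\Delta$. □

To prove Theorem 1, we choose a rational $\sigma\in(0,1)$ such that

$$\alpha(1+2\sigma)<(1-\sigma)\Delta,\tag{8}$$

and we set

$$q=\Big\lceil\frac{4\Delta}{\sigma^2}\Big\rceil,\qquad\eta=\frac\sigma{2q^2\Delta},\qquad\Gamma=\frac N{2q},\qquad d=\frac\sigma{4q}.\tag{9}$$

Then $\eta N\le\Gamma$ and $\eta N\Delta=\sigma\Gamma/q$. Each block of a scattered space $X$ has $2\Gamma$ points, of which at least $\Gamma$ are interior. Let $y(X)$ be the total stock in $X$. Placing the demands on $\Gamma$ interior points of the least stocked block, we get from Proposition 6(b)

$$\mathrm{opt}(R(y,\Gamma))\ge\Delta\Big(\Gamma-\frac{y(X)}q\Big)\qquad\text{if $X$ is scattered.}\tag{10}$$

### 4.1. The recourse problem

**Proof of Theorem 1 for $R(y,\Gamma)$.** Given a formula, take the space of Corollary 1 and the associated instance. Store one unit at each of $2\Gamma$ arbitrary ordinary sources, and $B$ units at the depot.

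If the formula is unsatisfiable, Proposition 6(a) shows that every scenario costs at most $(1+\sigma)\Gamma$. If it is satisfiable, (10) gives

$$\mathrm{opt}(R(y,\Gamma))\ge(1-2/q)\Delta\Gamma\ge(1-\sigma)\Delta\Gamma.$$

By (8), an $\alpha$-approximation then returns a scenario costing more than $(1+\sigma)\Gamma$. The cost of a scenario is the value of a linear program, so we can decide satisfiability in polynomial time. □

The experiments of [14] indicate that the recourse problem is hardest when about half of the demands may deviate. No constant ratio is possible at that budget either, nor at any other fixed rational proportion.

**Corollary 2.** *Assume (H) and $\mathrm P\ne\mathrm{NP}$. For every fixed rational $p\in(0,1)$, the recourse problem with metric costs and $\Gamma=pn$ has no constant-factor approximation.*

**Proof.** We use one space, with parameters different from (9). Let $\Delta\ge2$ be an integer, let $q$ be the denominator of $p$, and let $\eta=\min\{p/\Delta,\ p(1-p)/4\}$. Store one unit at each of $(1+p)N/2$ ordinary sources, and $B$ units at the depot. Note that $(1+p)N/2\ge\Gamma+\eta N$.

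If the space is concentrated, the optimum is at most $pN+\eta N\Delta\le2pN$.

If it is scattered, its $pq$ least stocked blocks hold at most $p(1+p)N/2$ units. Give demand one to all their $pN$ points. By Proposition 6(b), this scenario costs at least

$$\Delta\Big(p-\eta-\frac{p(1+p)}2\Big)N\ge\frac{\Delta\,p(1-p)}4\,N.$$

The ratio between the two bounds is $\Delta(1-p)/8$, and $\Delta$ is arbitrary. □

### 4.2. The location transportation problem

A gap between optimal values does not suffice for $T_{rob}(\Gamma)$, since we cannot evaluate the solution returned by an algorithm. Instead, we let the algorithm divide its stock among several spaces and observe which one it neglects.

Given formulas $\varphi_1,\dots,\varphi_q$, let $X_1,\dots,X_q$ be the spaces of Corollary 1 for the parameters (9). Replacing every point of a space by the same number of copies preserves its type. We may thus give all spaces the same size $N$, the product of their original sizes, which is polynomial because $q$ is fixed. Let $I(\varphi_1,\dots,\varphi_q)$ be the associated instance of $T_{rob}(\Gamma)$.

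**Proposition 7.** *Let $(y,r)$ be a feasible solution of $I(\varphi_1,\dots,\varphi_q)$ of value at most $\alpha$ times the optimum, and let the index $a$ minimize $y(X_a)$. If $\varphi_a$ is satisfiable, then so is $\varphi_b$ for some $b\ne a$.*

**Proof.** Suppose not. Then $X_a$ is scattered and all the other spaces are concentrated.

We first bound the optimum. Store one unit at every source of $X_a$, one unit at $2\Gamma$ sources of every other space, and $B$ units at the depot. The storage cost is

$$d\,\big(N+2(q-1)\Gamma\big)\le4qd\,\Gamma=\sigma\Gamma.$$

In any scenario, each destination of $X_a$ is served at unit cost one by the source at the same point. Applying Proposition 6(a) to the other spaces, the total transportation cost is at most $\Gamma+(q-1)\eta N\Delta\le(1+\sigma)\Gamma$. Hence the optimum is at most $(1+2\sigma)\Gamma$, and (8) yields

$$d\sum_{b=1}^qy(X_b)+\mathrm{opt}(R(y,\Gamma))<(1-\sigma)\Delta\Gamma.\tag{11}$$

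By (11), the choice of $a$, and (9),

$$y(X_a)\le\frac{\Delta\Gamma}{qd}=\frac{4\Delta\Gamma}\sigma\le\sigma q\Gamma.$$

Now (10) gives $\mathrm{opt}(R(y,\Gamma))\ge(1-\sigma)\Delta\Gamma$, which contradicts (11). □

An $\alpha$-approximation thus allows us to discard one formula out of $q$ without losing the last satisfiable one. We conclude by the pruning argument used for membership comparable sets [6,17].

---

**Algorithm 1** Deciding whether a formula $\varphi$ is satisfiable

**Step 0: Initialization.** Let the list $\mathcal L$ contain only $\varphi$.

**Step 1.** If all variables have been fixed, answer yes exactly when $\mathcal L$ contains a true formula, and stop. Otherwise, replace every formula of $\mathcal L$ by the two formulas obtained by fixing the next variable.

**Step 2.** While $\mathcal L$ contains at least $q$ formulas, select $q$ of them, say $\varphi_1,\dots,\varphi_q$. Run the $\alpha$-approximation on $I(\varphi_1,\dots,\varphi_q)$, and delete one formula $\varphi_a$ for which $y(X_a)$ is minimum. When fewer than $q$ formulas remain, go to Step 1.

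---

**Proof of Theorem 1 for $T_{rob}(\Gamma)$.** Throughout Algorithm 1, the list contains a satisfiable formula if and only if $\varphi$ is satisfiable. Step 1 clearly preserves this property, and Step 2 preserves it by Proposition 7. The answer is therefore correct.

The list always has fewer than $2q$ formulas, each a restriction of $\varphi$. There are at most $q$ calls to the approximation algorithm per variable, each on an instance of polynomial size. Hence $\mathrm P=\mathrm{NP}$. □

**Corollary 3.** *Assume the Small-Set Expansion Hypothesis and $\mathrm P\ne\mathrm{NP}$. Then $T_{rob}(\Gamma)$ has no constant-factor approximation for metric costs. The same holds for the soft-capacitated robust facility location problem of [12], even with equal storage costs.*

**Proof.** The first statement follows from Proposition 2 and Theorem 1, since $\Delta$ is arbitrary.

In the model of [12], units of stock are bought at linear cost, and any $\Gamma$ customers with unit demand must then be served. There is no constraint $\sum_iy_i\ge B$, so we delete the depot. The solution constructed in Proposition 7 is integral and never ships from the depot, and (10) remains valid. The proof therefore applies unchanged. □

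**Remark 1.** A free safety stock does not help. Suppose that the stocks returned by the algorithm are multiplied, at no charge, by a fixed $\kappa\ge1$ before the recourse cost is evaluated, while the optimum is still that of $T_{rob}(\Gamma)$. With $q=\lceil4\kappa\Delta/\sigma^2\rceil$ in (9), the proof of Proposition 7 gives $\kappa\,y(X_a)\le\sigma q\Gamma$, and the same contradiction follows.

**Remark 2.** A recent preprint [18] states that uniform sparsest cut is NP-hard to approximate within every constant factor. That statement does not by itself give (H), which also requires the sparse cut to be balanced and $\varepsilon$ to be independent of the size of the graph. The latter condition is what keeps the number $k$ of particles constant. A proof of (H) would make Theorem 1 unconditional.

## 5. Conclusion

Under the Small-Set Expansion Hypothesis and $\mathrm P\ne\mathrm{NP}$, the robust location transportation problem and its recourse problem both have approximation threshold exactly $\Delta$ for metric costs in a fixed range $[1,\Delta]$. The difficulty is already present without fixed costs or binding capacities. It comes from deciding whether many customers can share a common stock, or whether they split into distant groups that each need their own.

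Two questions remain open. Our metrics are neither planar nor Euclidean by construction, and we make no claim for those classes. Also, $\Delta$ is a constant throughout, so we obtain no explicit rate of growth in $\Gamma$ to compare with the upper bound $O(\log\Gamma/\log\log\Gamma)$ of [12].
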